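\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathsf{FDR}}
\newcommand{\NRR}{\mathsf{NRR}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\Rmid}{R_{\mathrm{mid}}}

\begin{document}

\begin{frontmatter}

\title{On the limits of reproducible and stable multiple testing with independent discrete p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized p-values remove the conservativeness that discreteness causes in false discovery rate (FDR) procedures. However, a second analysis of the same data may then return different discoveries. Chen and Sarkar remarked that stability and reproducibility conflict with the purpose of randomization. This paper determines the extent of the conflict over all procedures, in the worst case over independent tests with fixed totals, as the number $m$ of tests grows. Suppose a procedure has FDR at most $\alpha$. Suppose that, except with probability $\delta$, it makes at least $\gamma\le1$ times as many discoveries as the Benjamini-Hochberg (BH) or Storey procedure applied to randomized p-values, up to $o(m)$. Suppose also that on average at most a fraction $\nu$ of its discoveries is lost when the same data are analysed in another order. If $2\alpha\le1-\delta$, then $\sqrt{\delta}+\sqrt{\nu}\ge\sqrt{\gamma}$. This holds for Binomial tests and for Fisher's exact tests, even when the two analyses share a random seed. With a shared seed, every triple that satisfies the inequality is attained asymptotically. We also find the boundary when a larger FDR is allowed. For $\alpha\le1/4$, the BH procedure applied to mid p-values lies on that boundary when the tests have one fixed null distribution. When the null distributions differ, it can make a bounded expected number of discoveries while the randomized procedure makes a number of order $m$.
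\end{abstract}

\end{frontmatter}

\section{Introduction}

False discovery rate (FDR) procedures, such as the Benjamini-Hochberg (BH) procedure \cite{BH} and Storey's procedure \cite{STS}, lose power when the test statistics are discrete. Randomized p-values restore uniformity under the null \cite{HP,Dickhaus,Habiger}, but the discoveries then depend on auxiliary random numbers. Three responses have been studied. One reports rejection probabilities in place of decisions \cite{KL,Habiger}. Another avoids randomization by using the null distributions \cite{Heyse,DDR,Chen}, mid p-values \cite{Lancaster,HG,CS}, or the marginal rejection probabilities of randomized tests \cite{Dai}. A third reduces the variance that randomization adds to each p-value \cite{HR}.

Chen and Sarkar \cite{CS} noted that the average of many draws of a randomized p-value is essentially the mid p-value, and concluded that stability and reproducibility conflict with the reason for randomizing. In their simulations, on the other hand, an adaptive BH procedure applied to mid p-values was conservative, stable, and about as powerful as Storey's procedure applied to randomized p-values. The first observation concerns one way of removing the randomization, and the second concerns particular models. Neither says how much of FDR control, power, stability and reproducibility can be guaranteed together, and we know of no published bound of this kind that applies to every procedure.

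In this article, we give such a bound and show that it is sharp for independent tests as their number $m$ grows. The benchmark is the BH or Storey procedure at level $\alpha$ applied to randomized p-values. Consider a procedure with three guarantees. Its FDR is at most $c\alpha$, where $c\ge1$. Except with probability $\delta$, it makes at least $\gamma\le1$ times as many rejections as the benchmark, up to $o(m)$. Finally, on average at most a fraction $\nu$ of its rejections is lost when the same data are analysed in another order. If $2c\alpha\le1-\delta$, then these guarantees can hold asymptotically in all configurations if and only if
\begin{equation}
\sqrt{c\gamma}\le\sqrt{c-1+\delta}+\sqrt{\nu}. \label{frontier}
\end{equation}
Here the two analyses may share a random seed. Necessity holds already for Binomial tests (BT's) or Fisher's exact tests (FET's) with a common total count. Sufficiency holds for arbitrary heterogeneous tests with finite supports, with FDR control for every $m$. When $c=1$, condition \eqref{frontier} reads $\sqrt\delta+\sqrt\nu\ge\sqrt\gamma$. So the combination of properties seen in the simulations of \cite{CS} cannot be guaranteed by any procedure.

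We then locate the BH procedure applied to mid p-values. When the tests have one fixed null distribution, it attains the boundary point $(c,\gamma,\delta,\nu)=(2,1/2,0,0)$. For heterogeneous tests it guarantees no positive $\gamma$, and in the worst case its level has to be raised by a factor of order $\log m$.

Section \ref{SecPrelim} gives the setting and the criteria. Section \ref{SecMain} proves the necessity and sufficiency of \eqref{frontier}. Section \ref{SecMid} treats mid p-values, and Section \ref{SecExample} works out an example with Poisson data. Section \ref{SecDisc} discusses the scope of the results.

\section{Preliminaries}
\label{SecPrelim}

\subsection{Notations and conventions}

We write $|A|$ for the size of a set $A$, $[x]$ for the integer part of $x$, and $x\vee y$ for $\max\{x,y\}$. Hoeffding's inequality \cite{Hoeffding} states that a sum of $m$ independent variables, each with range of length at most $a$, exceeds its mean by $z>0$ or more with probability at most $\exp\{-2z^2/(ma^2)\}$. For a sum $V$ of independent Bernoulli variables and $0<z<1$, we also use the Chernoff bounds
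\[
\Pr\{V\ge(1+z)\mu\}\le e^{-z^2\mu/3}\ \text{ if }\E V\le\mu,\qquad
\Pr\{V\le(1-z)\mu\}\le e^{-z^2\mu/2}\ \text{ if }\E V\ge\mu .
\]

\subsection{Two-sided p-values of discrete tests}

There are $m$ null hypotheses with independent statistics $X_1,\ldots,X_m$. Each $X_i$ takes values in a finite set, on which it has a known null probability function $f_i>0$. Let $I_0$ index the true nulls, $m_0=|I_0|$ and $\pi_0=m_0/m$. For $i\notin I_0$ the distribution of $X_i$ is arbitrary. A \emph{configuration} is a choice of $I_0$ and of these distributions.

As in the propositions of \cite{CS}, total counts are treated as fixed. A BT with total $n$ has $f(x)=\binom nx2^{-n}$, and an FET with margins $(N,N,M)$ has $f(x)=\binom Nx\binom N{M-x}/\binom{2N}M$. Under an alternative, the probability function is proportional to $f(x)\theta^x$, where $\theta$ is the ratio of the two Poisson means or the odds ratio.

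Let $l_i(x)$ and $e_i(x)$ be the null probabilities of $\{x':f_i(x')<f_i(x)\}$ and $\{x':f_i(x')=f_i(x)\}$, respectively. For $u\in(0,1]$, set
\[
P_i(u)=l_i(X_i)+u\,e_i(X_i).
\]
The conventional, mid and randomized p-values are $P_i(1)$, $\varpi_i=P_i(1/2)$ and $P_i(U_i)$, where the $U_i$ are i.i.d.\ uniform on $(0,1)$ and independent of the data. For $t\in[0,1]$, define
\[
\phi_i(t)=\int_0^1\ind\{P_i(u)\le t\}\,du,\qquad \Phi(t)=\sum_{i=1}^m\phi_i(t).
\]
Given the data, $\Phi(t)$ is the expected number of randomized p-values that are at most $t$.

\begin{lemma}
\label{LmBasic}
Fix $i$ and $t\in[0,1]$.
\begin{enumerate}
\item[(a)] If $i\in I_0$, then $\E\phi_i(t)=t$ and $\Pr(\varpi_i\le t)\le2t$.
\item[(b)] As $u$ increases in $(0,1]$, the set $\{x:l_i(x)+ue_i(x)\le t\}$ changes at most once.
\item[(c)] If $\varpi_i\ge t$, then $\phi_i(t)\le t/(2\varpi_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
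The distinct intervals $(l_i(x),l_i(x)+e_i(x)]$ partition $(0,1]$, and the null probability of each is its length. So $P_i(U_i)$ is uniform under the null. This and $P_i(U_i)\le2\varpi_i$ give (a). At most one of the intervals has $t$ in its interior, which gives (b). For (c), write $l=l_i(X_i)$ and $e=e_i(X_i)$. If $l\ge t$, then $\phi_i(t)=0$. Otherwise $\phi_i(t)\le(t-l)/e$, and $te-(t-l)(2l+e)=2l(\varpi_i-t)\ge0$.
\end{proof}

Fix $\alpha\in(0,1)$ and $\lambda\in[0,1)$, and let
\[
\hat m_0=\min\left\{m,\frac{1+|\{i:P_i(U_i)>\lambda\}|}{1-\lambda}\right\}.
\]
The benchmark $R_\lambda$ is the largest $k\in\{0,\ldots,m\}$ such that at least $k$ randomized p-values are at most $\alpha k/\hat m_0$. Thus $R_0$ counts the rejections of the BH procedure. For $\lambda>0$, $R_\lambda$ counts those of Storey's procedure with the estimate of $\pi_0$ truncated at $1$. Clearly $R_\lambda\ge R_0$.

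\subsection{Reproducibility and stability of a procedure}

A \emph{procedure} receives a list of the $m$ records $(f_i,X_i)$ and a random seed that is independent of the data. It returns the positions in the list to be rejected. Any measurable rule is allowed. A \emph{run} lists the records in a uniformly random order, independent of the data and the seed, and applies the procedure. If a procedure controls the FDR for every order of the list, then so does a run.

Let $D,D'\subset\{1,\ldots,m\}$ be the hypotheses rejected in two runs on the same data with independent orders. The seeds of the two runs are either identical (\emph{shared}) or independent. We use the criteria
\[
\FDR=\E\frac{|D\cap I_0|}{|D|\vee1},\qquad
\NRR=\E\frac{|D\setminus D'|}{|D|\vee1},\qquad
\SP(\gamma,\epsilon)=\Pr\left(|D|<\gamma R_\lambda-\epsilon m\right),
\]
where the $U_i$ in $R_\lambda$ are independent of the runs.

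We call $\NRR$ the \emph{non-reproduction rate}. It is zero for every non-randomized procedure that ignores the order of the list. Reordering is needed in the definition because fixing a seed only ties the random numbers to positions in the list. Related notions for replicated experiments are the irreproducible discovery rate of \cite{Li} and reproducibility with shared randomness in \cite{ILPS}. Here the data stay the same.

We call $\SP$ the \emph{shortfall probability}. It measures the instability of the power. In \cite{CS}, stability is measured by standard deviations. If $\E|D|\ge\gamma\E R_\lambda$ and the standard deviations of $|D|/m$ and $R_\lambda/m$ tend to $0$, then $\SP(\gamma,\epsilon)\to0$ for each $\epsilon>0$ by Chebyshev's inequality.

\section{Bounds on reproducibility and stability under independence}
\label{SecMain}

Throughout this section, $c\ge1$, $\gamma\in(0,1]$, $\delta\in[0,1)$, $\nu\ge0$ and $\eta=1-\delta$. Both directions use the following form of \eqref{frontier}.

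\begin{lemma}
\label{LmAlgebra}
Condition \eqref{frontier} holds if and only if
\begin{equation}
\nu w\ge(\gamma-w)\{\eta-c(1-w)\}\quad\text{for all }w\in(0,\gamma). \label{dual}
\end{equation}
If \eqref{dual} fails, then it fails for some $w<1-\eta/(2c)$.
\end{lemma}

\begin{proof}
Let $d=c-\eta\ge0$. The right side of \eqref{dual} divided by $w$ is
\[
\frac{(\gamma-w)(cw-d)}{w}=c\gamma+d-cw-\frac{d\gamma}{w}.
\]
If $c\gamma\le d$, this is negative on $(0,\gamma)$, and both conditions hold. Otherwise its supremum on $(0,\gamma)$ is $(\sqrt{c\gamma}-\sqrt d)^2$, which gives the equivalence. When $d=0$, the supremum is approached as $w\downarrow0$. When $d>0$, it is attained at $w=\sqrt{d\gamma/c}\le\sqrt{1-\eta/c}<1-\eta/(2c)$.
\end{proof}

\subsection{A lower bound for Binomial tests and Fisher's exact tests}

Let all tests be BT's with total $n$, or let all be FET's with margins $(n,n,n)$. Their common null probability function $f$ on $\{0,\ldots,n\}$ is symmetric, increases strictly up to the middle, and satisfies $f(1)\ge nf(0)$. We use a two-group model in the sense of \cite{Efron}. Independently for each $i$, the null is true with probability $\pi$. Otherwise the parameter is $\theta=n^{-1/2}$ or $1/\theta$, with equal probabilities. Let $\sigma=\Pr(X_i\in\{0,n\})$.

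\begin{lemma}
\label{LmModel}
Let $\ell\in(\alpha,1)$, $\zeta\in(0,1)$ and $0<b<(1-\alpha/\ell)^{-1}$. For either type of test, there are $n\ge4$ and $\pi\in(1/2,1)$ such that
\begin{enumerate}
\item[(a)] $\Pr(i\in I_0\mid X_i=x)\ge\ell$ for $1\le x\le n-1$;
\item[(b)] $\Pr(X_i=x)>\sigma/\zeta^2$ for $1\le x\le n-1$;
\item[(c)] $\Pr(R_0\ge b\sigma m)\to1$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\sum_xf(x)\theta^x$ and $\Lambda=(1-\pi)/(2\pi Z)$. By the symmetry of $f$,
\[
\Pr(X_i=x)=\pi f(x)\{1+\Lambda(\theta^x+\theta^{n-x})\}.
\]
Choose $\pi$ so that $\Lambda(\theta+\theta^{n-1})=1/\ell-1$. Since $\theta^x+\theta^{n-x}$ is convex in $x$, claim (a) follows, with equality at $x=1$ and $x=n-1$.

Now let $n\to\infty$. Then $\Lambda\sim(1/\ell-1)\sqrt n$. For both types of test,
\[
Z\le(2n+1)\{(1+\theta)/2\}^n,
\]
where for FET's we use $\binom nx\le2^n$ and $\binom{2n}n\ge4^n/(2n+1)$. Hence $\Lambda Z\to0$ and $\pi\to1$. Further, $\sigma\sim2\Lambda f(0)$, so that
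\begin{equation}
f(0)/\sigma\to0\quad\text{and}\quad\sigma/f(1)\to0. \label{scales}
\end{equation}
Since $\Pr(X_i=x)\ge\pi f(1)$ for $1\le x\le n-1$, claim (b) holds for large $n$.

The distribution function of a randomized p-value is
\[
G(t)=\sigma+\frac{\pi}{\ell}\{t-2f(0)\}\quad\text{for }2f(0)\le t\le2f(0)+2f(1).
\]
By \eqref{scales}, $\alpha b\sigma$ lies in this range for large $n$, and $G(\alpha b\sigma)/\sigma\to1+\alpha b/\ell>b$. Fix $n$ so large that $\pi>1/2$, (b) holds and $G(\alpha b\sigma)>b\sigma$. By the law of large numbers, with probability tending to $1$ at least $k=\lceil b\sigma m\rceil$ randomized p-values are at most $\alpha b\sigma\le\alpha k/m$. This gives (c).
\end{proof}

In this model, a procedure that keeps up with the benchmark must reject hypotheses with $X_i\notin\{0,n\}$. These fall into large classes of tied records. Rejecting a small part of a class cannot be reproduced, and rejecting a large part raises the false discovery proportion to about $\ell>\alpha$ or more.

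\begin{theorem}
\label{ThmLower}
Assume that $2c\alpha\le1-\delta$ and that \eqref{frontier} fails. Then, for either type of test above, there are $n$ and $\epsilon>0$ such that the following holds for all large $m$ and every $\lambda\in[0,1)$. No procedure, with shared or with independent seeds, satisfies
\begin{equation}
\FDR\le c\alpha+\epsilon,\qquad\NRR\le\nu+\epsilon,\qquad\SP(\gamma,\epsilon)\le\delta+\epsilon \label{three}
\end{equation}
in all configurations that have $\pi_0\ge1/2$ and alternatives $n^{\pm1/2}$.
\end{theorem}

\begin{proof}
By Lemma \ref{LmAlgebra}, the inequality in \eqref{dual} fails at some $w\in(0,\gamma)$ with $w<1-\alpha$. It still fails when $\gamma$ is replaced by some $\gamma_1\in(w,\gamma)$. Set $\ell=\alpha/(1-w)\in(\alpha,1)$ and $\kappa=1-w/\gamma_1\in(0,1)$. Dividing the failed inequality by $\gamma_1$ shows that
\begin{equation}
4\zeta:=\kappa\eta-\frac{\kappa c\alpha}{\ell}-(1-\kappa)\nu>0. \label{gap}
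\end{equation}
Choose $b$ with $\gamma_1/(\gamma w)<b<1/w$, and take $n$ and $\pi$ from Lemma \ref{LmModel}. Since $\gamma b>1/(1-\kappa)$, we can choose
\begin{equation}
0<\epsilon<\min\left\{\frac{\zeta\ell}2,\ \gamma b\sigma-\frac{\sigma}{1-\kappa}\right\}. \label{eps}
\end{equation}
Suppose a procedure satisfies \eqref{three} in all the stated configurations. In the two-group model $\Pr(\pi_0\ge1/2)\to1$, so \eqref{three} holds in that model up to $o(1)$. We work in that model from now on. All $o(1)$ terms are uniform over procedures.

Let $N_x=|\{i:X_i=x\}|$ and $S=N_0+N_n$. By Lemma \ref{LmModel}(b), the event
\[
\mathcal E=\{S>0\text{ and }N_x\ge S/\zeta^2\text{ for }1\le x\le n-1\}
\]
has probability tending to $1$. For the first run, let $K$ be the number of rejected hypotheses with $X_i\notin\{0,n\}$, and set
\[
q=\frac K{|D|\vee1},\qquad J=\ind\left\{|D|\ge\frac S{1-\kappa}\right\},\qquad L=\ind\{K>S/\zeta\}.
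\]
Define $K',q',J',L'$ in the same way for the second run. Since $|D|\le K+S$, we have on $\mathcal E$
\begin{equation}
q\ge\kappa J\quad\text{and}\quad q\ge(1-\zeta)L. \label{qbounds}
\end{equation}

We relate each criterion to these variables. First, $S/m\to\sigma$ in probability. So Lemma \ref{LmModel}(c) and \eqref{eps} show that $\gamma R_\lambda-\epsilon m\ge S/(1-\kappa)$ with probability tending to $1$. Therefore
\begin{equation}
\E J\ge1-\SP(\gamma,\epsilon)-o(1). \label{powerlow}
\end{equation}
Second, the order and the seed are independent of $I_0$ and the data. Conditioning on the data, the order and the seed, we obtain from Lemma \ref{LmModel}(a) that
\begin{equation}
\FDR\ge\ell\,\E q. \label{fdrlow}
\end{equation}
Third, condition on the data, both seeds, the first order, and the sequence of records in the second list. This fixes $D$ and the positions rejected in the second run. A hypothesis with $X_i=x$ is still equally likely to occupy each of the $N_x$ positions at which the second list shows $x$. For $1\le x\le n-1$, it therefore belongs to $D'$ with conditional probability at most $K'/N_x$. This is at most $\zeta$ on $\mathcal E\cap\{L'=0\}$. Hence
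\begin{equation}
\NRR\ge\E\{q(1-L')\ind_{\mathcal E}\}-\zeta. \label{nrrlow}
\end{equation}

We claim that, on $\mathcal E$,
\begin{equation}
\kappa(q+q')+(1-\kappa)\{q(1-L')+q'(1-L)\}\ge\kappa(J+J')-2\zeta. \label{pair}
\end{equation}
Each case follows from \eqref{qbounds}. If $L=L'=0$, the left side is $q+q'\ge\kappa(J+J')$. If $L=L'=1$, it is $\kappa(q+q')\ge2\kappa-2\zeta$. If $L=0$ and $L'=1$, it is
\[
\kappa q+q'\ge\kappa^2J+1-\zeta\ge\kappa(J+1)-\zeta,
\]
because $(1-\kappa)(1-\kappa J)\ge0$. The remaining case is symmetric.

Given the data, the two runs are exchangeable under either convention on the seeds. Integrating \eqref{pair} over $\mathcal E$ and using \eqref{powerlow}, \eqref{fdrlow} and \eqref{nrrlow}, we get
\[
\frac\kappa\ell\,\FDR+(1-\kappa)\NRR\ge\kappa\{1-\SP(\gamma,\epsilon)\}-2\zeta-o(1).
\]
With \eqref{three} and \eqref{gap}, this gives $4\zeta\le2\zeta+2\epsilon/\ell+o(1)\le3\zeta+o(1)$, which is false for large $m$.
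\end{proof}

Theorem \ref{ThmLower} has the following consequences at the nominal level $c=1$, in the worst case and for large $m$. A stable procedure ($\delta=0$, with $\alpha\le1/2$) that keeps a fraction $\gamma$ of the rejections of the benchmark has non-reproduction rate at least $\gamma$. A procedure that matches the benchmark ($\gamma=1$, with $\alpha\le3/8$) cannot have both $\delta$ and $\nu$ below $1/4$. The contradiction arises in a single model, so knowing that model does not help the procedure.

\subsection{Attaining the lower bound}

We now allow arbitrary $f_1,\ldots,f_m$. The construction replaces the weight $u=1/2$ of the mid p-value by at most two weights chosen from the data. Set
\[
\Delta=\frac{\sqrt{8m\log(m+1)}}{1-\lambda},\qquad\epsilon_m=\sqrt{\Delta/m},\qquad\mathcal T=\{0,1/m,\ldots,1\}.
\]
Note that $\Delta\ge1$, $\epsilon_m\ge1/m$ and $\epsilon_m\to0$.

Let $h_i^\lambda=\{1-\phi_i(\lambda)\}/(1-\lambda)$. Put $h_i=h_i^\lambda$ for all $i$ if $\sum_ih_i^\lambda\le m$, and put $h_i=1$ for all $i$ otherwise. Write $\bar m=\sum_ih_i\le m$. Let $s_i(t,u)$ be the null probability of $\{P_i(u)\le t\}$, and define
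\[
D(t,u)=\{i:P_i(u)\le t\},\qquad\mu(t,u)=\sum_{i=1}^mh_is_i(t,u).
\]
Summing null rejection probabilities follows \cite{Heyse,DDR}, and averaging the randomization out of Storey's estimator follows \cite{Dickhaus,DM}. The sets $D(t,u)$ are nested in $u$. By Lemma \ref{LmBasic}(a),
\begin{equation}
\int_0^1|D(t,u)|\,du=\Phi(t),\qquad\int_0^1\mu(t,u)\,du=\bar mt. \label{averages}
\end{equation}
Finally, set
\[
\hat t=\max\{t\in\mathcal T:\bar mt\le\alpha\Phi(t)+3\Delta\},\qquad B=\Phi(\hat t).
\]

\begin{lemma}
\label{LmConc}
(a) With probability at least $1-2(m+1)^{-2}$,
\begin{equation}
|D(t,u)\cap I_0|\le\mu(t,u)+\Delta\quad\text{for all }t\in\mathcal T\text{ and }u\in(0,1]. \label{good}
\end{equation}
(b) Given the data, $R_\lambda\le B+\Delta$ with probability at least $1-(m+1)^{-3}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a sum of at most $m$ independent terms, each with range of length at most $2/(1-\lambda)$, exceeds its mean by $\Delta$ with probability at most $(m+1)^{-4}$.

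(a) Fix $t$, $u$ and one of the two systems of weights, $g_i=h_i^\lambda$ or $g_i=1$. For $i\in I_0$ we have $\E g_i=1$. So the variables $\ind\{P_i(u)\le t\}-g_is_i(t,u)$, $i\in I_0$, are independent, have mean zero, and lie in $[-1/(1-\lambda),1]$. By Lemma \ref{LmBasic}(b), each $t>0$ gives at most $m+1$ distinct systems of rejection regions as $u$ varies, and these do not depend on the data. The case $t=0$ is trivial. A union bound over at most $2m(m+1)$ events proves (a), since the terms of $\mu(t,u)$ with $i\notin I_0$ are non-negative.

(b) Condition on the data. Outside $m+1$ events, each of probability at most $(m+1)^{-4}$, we have $\hat m_0\ge\bar m-\Delta$ and $|\{i:P_i(U_i)\le t\}|\le\Phi(t)+\Delta$ for all $t\in\mathcal T$. Let $t_0=\min\{1,\alpha R_\lambda/\hat m_0\}$, and let $t$ be the smallest point of $\mathcal T$ that is at least $t_0$. Then $R_\lambda\le\Phi(t)+\Delta$ and
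\[
\bar mt\le\bar mt_0+1\le\alpha R_\lambda+\Delta+1\le\alpha\Phi(t)+3\Delta.
\]
So $t\le\hat t$ and $\Phi(t)\le B$.
\end{proof}

When $B\ge\epsilon_mm$, set $\alpha'=\alpha+4\epsilon_m$ and
\[
y(u)=\frac{|D(\hat t,u)|}B,\qquad v(u)=\frac{\mu(\hat t,u)+\Delta}{\alpha'B}.
\]

\begin{lemma}
\label{LmHull}
Assume $B\ge\epsilon_mm$. Then at least one of the following holds.
\begin{enumerate}
\item[(A)] Some $u$ has $y(u)\ge\gamma$ and $v(u)\le y(u)$.
\item[(B)] There are $u_0$, $u_1$ and $w$ with $0<w\le y(u_0)<\gamma\le1<y(u_1)$ and
\[
v(u_j)\le\frac{y(u_j)-w}{1-w},\qquad j=0,1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{averages} and the definition of $\hat t$, we have $\int_0^1y=1$ and $\int_0^1v\le(\alpha B+4\Delta)/(\alpha'B)\le1$. Consider the convex hull of the finitely many points $(y(u),v(u))$. Its lowest point on the line $y=1$ has height at most $1$.

Suppose (A) fails. Then this lowest point is not one of the given points. So it lies on an edge with endpoints $(y(u_j),v(u_j))$, where $y(u_0)<1<y(u_1)$. If $x$ is the slope of the edge, then
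\[
v(u_j)\le1+x\{y(u_j)-1\},\qquad j=0,1.
\]
If $x\le1$, then $u_1$ satisfies (A). So $x>1$. It follows that $v(u_0)\le y(u_0)$, and hence that $y(u_0)<\gamma$. With $w=1-1/x$, the right side of the last display is $\{y(u_j)-w\}/(1-w)$. Finally, $v(u_0)\ge0$ gives $w\le y(u_0)$.
\end{proof}

Lemma \ref{LmHull} reduces any collection of heterogeneous tests to at most two nested rejection sets. The reduction does not depend on the order of the list.

\begin{theorem}
\label{ThmUpper}
Assume \eqref{frontier}. For each $m$, $\alpha\in(0,1)$ and $\lambda\in[0,1)$, there is a procedure that, with a shared seed, satisfies
\[
\FDR\le c\alpha,\qquad\NRR\le\nu,\qquad\SP(\gamma,2\epsilon_m)\le\delta+6\epsilon_m/\alpha
\]
for all independent tests with finite supports and all configurations.
\end{theorem}

\begin{proof}
Let $\chi=\alpha/(\alpha+5\epsilon_m)$. The seed consists of a variable $W$, uniform on $[0,1)$, and an independent uniform permutation of the positions. If $B<\epsilon_mm$ or $W\ge\chi\eta$, reject nothing. Otherwise proceed as follows.

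If (A) holds, reject the largest set $D(\hat t,u)$ for which $u$ satisfies (A). If (A) fails, take $u_0,u_1,w$ from the proof of Lemma \ref{LmHull}, and set
\[
A_j=D(\hat t,u_j),\qquad\kappa=1-w/\gamma,\qquad p=\min\{\eta,\nu/\kappa\}.
\]
Then $A_0\subset A_1$ and $0<wB\le|A_0|\le[\gamma B]\le|A_1|$. Use the permutation to draw $A_*$ uniformly among the sets of size $[\gamma B]$ with $A_0\subset A_*\subset A_1$. Reject $A_*$ if $W<\chi p$, and reject $A_1$ if $\chi p\le W<\chi\eta$.

We first bound $\NRR$. The two runs differ only when both use their sets $A_*$. In that case both reject $A_0$, so the fraction not reproduced is at most $1-|A_0|/[\gamma B]\le\kappa$. Since $\chi p\kappa\le\nu$, we obtain $\NRR\le\nu$.

Next, condition on data for which $B\ge\epsilon_mm$ and \eqref{good} holds. In case (A), the false discovery proportion is at most $\alpha'$. Otherwise
\[
|A_j\cap I_0|\le\alpha'\,\frac{|A_j|-wB}{1-w},\qquad j=0,1.
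\]
The mean of $|A_*\cap I_0|$ is the same convex combination of $|A_0\cap I_0|$ and $|A_1\cap I_0|$ as $|A_*|$ is of $|A_0|$ and $|A_1|$. So it is at most $\alpha'(|A_*|-wB)/(1-w)$. The mean false discovery proportion is therefore at most $\alpha'\kappa/(1-w)$ for $A_*$, and at most $\alpha'/(1-w)$ for $A_1$. The conditional FDR is thus at most
\[
\chi\alpha'\,\frac{p\kappa+\eta-p}{1-w}.
\]
If $p=\eta$, the fraction is at most $1$, because $\kappa\le1-w$. If $p=\nu/\kappa$, it equals $\{\eta-\nu w/(\gamma-w)\}/(1-w)$, which is at most $c$ by \eqref{dual}. For any data the conditional FDR is at most $\chi$. Hence, by Lemma \ref{LmConc}(a),
\[
\FDR\le\chi\{c\alpha'+2(m+1)^{-2}\}\le\chi c(\alpha+5\epsilon_m)=c\alpha.
\]

Finally, we bound $\SP$. We may assume $\epsilon_m\le1$, so that $\Delta\le\epsilon_mm$. Suppose $R_\lambda\le B+\Delta$. If $B<\epsilon_mm$, then $\gamma R_\lambda<2\epsilon_mm$, and there is no shortfall. If $B\ge\epsilon_mm$ and $W<\chi\eta$, then $|D|\ge\gamma B-1\ge\gamma R_\lambda-2\epsilon_mm$. By Lemma \ref{LmConc}(b),
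\[
\SP(\gamma,2\epsilon_m)\le1-\chi\eta+(m+1)^{-3}\le\delta+6\epsilon_m/\alpha. \qedhere
\]
\end{proof}

Theorems \ref{ThmLower} and \ref{ThmUpper} show that \eqref{frontier} is the exact asymptotic condition when $2c\alpha\le1-\delta$. It is the same for the BH benchmark and for the adaptive one.

\subsection{Removing the shared seed}

The proof of Theorem \ref{ThmUpper} requires the runs to share only $W$. For the tests in \cite{CS}, a substitute for $W$ can be computed from the signs of the observed differences, which two-sided p-values ignore. The device is a version of the extraction of randomness by a random walk on a cycle \cite{KZ}.

\begin{corollary}
\label{CorSeed}
Assume \eqref{frontier}. Suppose each test is a BT with total $n_i\ge1$ or an FET with margins $(N_i,N_i,M_i)$, where $0<M_i<2N_i$. Then there is a procedure that satisfies the three bounds of Theorem \ref{ThmUpper} with independent seeds, up to additive errors that tend to $0$ uniformly as $m_0\to\infty$.
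\end{corollary}

\begin{proof}
Let $a_i$ be the center of symmetry of $f_i$, and let $T=|\{i:X_i>a_i\}|$. Replace $W$ by the fractional part of $\sqrt2\,T$, which is the same in both runs.

Condition on $X_i$ for $i\notin I_0$ and on $|X_i-a_i|$ for $i\in I_0$. This fixes all the functions $P_i(\cdot)$. It therefore fixes the event \eqref{good} and the at most three intervals of values of $W$ that select the output. Conditionally, $T$ is independent of the seeds, the orders and the $U_i$. It is a constant plus a $\mathsf{Binomial}(1/2,m')$ variable, where $m'=|\{i\in I_0:X_i\ne a_i\}|$. So the $j$th Fourier coefficient of the law of $W$ has modulus $|\cos(\pi j\sqrt2)|^{m'}$.

The Erd\H{o}s--Tur\'an inequality \cite{ET} now shows that, for every integer $K\ge1$, the conditional probability of any interval differs from its length by at most
\[
C\left\{\frac1K+\sum_{j=1}^K\frac{|\cos(\pi j\sqrt2)|^{m'}}j\right\},
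\]
where $C$ is an absolute constant. Since $\sqrt2$ is irrational, the infimum over $K$ tends to $0$ as $m'\to\infty$.

If $a_i$ is an integer, then $f_i(a_i\pm1)/f_i(a_i)$ equals $a_i/(a_i+1)$ for a BT and $a_i(N_i-a_i)/\{(a_i+1)(N_i-a_i+1)\}$ for an FET. Both are at least $1/4$, so $f_i(a_i)\le2/3$. Hence $m'\to\infty$ in probability, uniformly as $m_0\to\infty$. Each criterion is the mean of a variable in $[0,1]$ that depends on $W$ only through the interval containing it, and the claim follows.
\end{proof}

Theorem \ref{ThmLower} uses only such tests, with $m_0\ge m/2$. So for these tests, with $m_0\to\infty$ and $2c\alpha\le1-\delta$, sharing a seed does not change the boundary.

\section{Bounds associated with mid p-values}
\label{SecMid}

Let $\Rmid(\beta)$ be the number of rejections of the BH procedure at level $\beta$ applied to $\varpi_1,\ldots,\varpi_m$. This procedure has $\NRR=0$. Under independence its FDR is known to be at most $2\pi_0\beta$; this follows by inserting Lemma \ref{LmBasic}(a) into the FDR formula in Lemma 2 of \cite{CS}. We compare $\Rmid$ with $R_0$.

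Let $m\ge2$ and $\Delta_0=\sqrt{m\log m}$. Apply Hoeffding's inequality, given the data, at each of the $m$ critical constants. This shows that, with conditional probability at least $1-1/m$,
\begin{equation}
\Phi(\alpha R_0/m)\ge R_0-\Delta_0. \label{fluid}
\end{equation}

\subsection{Tests with a common null distribution}

\begin{proposition}
\label{PropCommon}
Assume $f_1=\cdots=f_m$, and let $e_*=\min_xe_1(x)$. If $me_*>4\alpha\Delta_0$, then $\Rmid(\alpha)\ge R_0/2-2\Delta_0$ with probability at least $1-1/m$.
\end{proposition}

\begin{proof}
Assume \eqref{fluid} and $R_0\ge1$. Measure p-values in units of $\alpha/m$, so that the $k$th critical constant is $k$. In these units, each interval of the partition in the proof of Lemma \ref{LmBasic} has length greater than $4\Delta_0$. Let $(a,a+e]$ be the interval that contains $R_0$, and write $R_0=a+\varphi e$ with $0<\varphi\le1$. Let $S$ and $A$ count the conventional p-values that are at most $a$ and equal to $a+e$, respectively. Then \eqref{fluid} reads
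\begin{equation}
S+\varphi A\ge a+\varphi e-\Delta_0. \label{atom}
\end{equation}

The $S+A$ corresponding mid p-values are at most $a+e/2$. So, if $S+A\ge a+e/2$, then $\Rmid(\alpha)\ge S+A\ge R_0-\Delta_0$.

Otherwise, writing $S+\varphi A=(1-\varphi)S+\varphi(S+A)$ in \eqref{atom} gives
\[
(1-\varphi)(S-a)>\varphi e/2-\Delta_0.
\]
The right side can be negative only if $\varphi<1/2$. Whatever its sign, we obtain $S-a>\varphi e/2-2\Delta_0$. The $S$ smallest mid p-values are less than $a-2\Delta_0<S$. Hence
\[
\Rmid(\alpha)\ge S>a+\varphi e/2-2\Delta_0\ge R_0/2-2\Delta_0. \qedhere
\]
\end{proof}

Proposition \ref{PropCommon} implies that, for each fixed null distribution, the BH procedure applied to mid p-values attains $(c,\gamma,\delta,\nu)=(2,1/2,0,0)$ against $R_0$ as $m\to\infty$. This point gives equality in \eqref{frontier}. The tests in Theorem \ref{ThmLower} have a common null distribution. So, for $\alpha\le1/4$, no procedure with $\delta=\nu=0$ can improve one of the constants $2$ and $1/2$ for all totals while keeping the other.

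\subsection{Tests with heterogeneous null distributions}

\begin{proposition}
\label{PropHetero}
Let $H_m=\sum_{j=1}^m1/j$.
\begin{enumerate}
\item[(a)] For arbitrary tests and $\beta\in(0,1)$, with probability at least $1-1/m$,
\[
\Rmid(\beta)\ge\left\{1-\frac\alpha\beta\left(1+\frac{H_m}2\right)\right\}R_0-\Delta_0.
\]
\item[(b)] Let $\alpha\le\beta\le1/4$, $J=\lceil32\beta/\alpha\rceil$ and $k_0=[m2^{-J}]$, and assume $k_0\ge64$. There is a configuration of $m$ independent BT's with $\pi_0\ge7/8$ such that
\[
\E\Rmid(\beta)\le576\quad\text{and}\quad\Pr(R_0\ge k_0)\ge1-e^{-k_0/12}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Assume \eqref{fluid}. Let $t=\alpha R_0/m$ and $s=\Rmid(\beta)\vee[\alpha R_0/\beta]$. For $j>s$, the $j$th smallest mid p-value exceeds $\beta j/m>t$. By Lemma \ref{LmBasic}(c), it contributes at most $\alpha R_0/(2\beta j)$ to $\Phi(t)$. Each of the others contributes at most $1$. Thus
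\[
R_0-\Delta_0\le\Phi(t)\le\Rmid(\beta)+\frac{\alpha R_0}\beta+\frac{\alpha R_0H_m}{2\beta}.
\]

(b) Choose the integer $j_0$ with $\beta/2<2^{-j_0}\le\beta$. For $j_0<j\le j_0+J$, take $r_j=[m2^{-j}/(8\beta)]$ false nulls with total $j$ and $\theta=0$. There are at most $m/8$ of these in all. Let the remaining tests be true nulls with any totals. A false null with total $j$ has $X_i=0$. So its mid p-value is $2^{-j}$, and its randomized p-value is uniform on $(0,2^{1-j})$.

For every $t$, at most $mt/(4\beta)$ false nulls have $\varpi_i\le t$. Hence $\Rmid(\beta)=k$ requires at least $3k/4$ true nulls with $\varpi_i\le\beta k/m$. Their expected number is at most $2\beta k\le k/2$. By the Chernoff bound, $\Pr\{\Rmid(\beta)=k\}\le e^{-k/24}$, and $\sum_{k\ge1}ke^{-k/24}\le576$.

On the other hand, $m2^{-j}/(8\beta)\ge k_0/16\ge4$, so $r_j\ge3m2^{-j}/(32\beta)$. Also $\alpha k_0/m\le2^{1-j}$ for each $j$. The expected number of randomized p-values that are at most $\alpha k_0/m$ is therefore at least
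\[
\sum_jr_j2^{j-1}\frac{\alpha k_0}m\ge\frac{3J\alpha k_0}{64\beta}\ge\frac{3k_0}2.
\]
The lower Chernoff bound with $z=1/3$ finishes the proof.
\end{proof}

For fixed $\alpha\le\beta\le1/4$, part (b) shows that the BH procedure applied to mid p-values guarantees no positive $\gamma$. So rescaling its critical constants within this range does not bring it to the boundary \eqref{frontier}.

If the levels may depend on $m$, the two parts determine the order of the rescaling that is needed. A ratio $\beta/\alpha\ge2+H_m$ ensures $\Rmid(\beta)\ge R_0/2-\Delta_0$ with high probability. For $\beta\le1/4$ and $1\le\beta/\alpha\le(\log_2m)/160$, one can have $R_0\ge[m^{4/5}/2]$ with high probability while $\E\Rmid(\beta)$ stays bounded.

\section{An example with Poisson data}
\label{SecExample}

The constants in Proposition \ref{PropHetero}(b) are crude. The same loss occurs at ordinary parameter values, and with random totals as in the simulations of \cite{CS}. Let $\alpha=0.05$. Among $m$ independent pairs of Poisson counts, let $85\%$ have equal means and let $15\%$ have means $0$ and $6$. A false null has total $Y\sim\mathsf{Poisson}(6)$ and mid p-value $2^{-(Y\vee1)}$.

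The sequence $2^j\Pr(Y\ge j)$ is log-concave. To one decimal, its values at $j=10,11,12$ are $85.9$, $87.3$ and $82.3$, and its maximum is below $87.3$. For $t<1/2$, the expected proportion of mid p-values that are at most $t$ is therefore at most
\[
(0.15\times87.3+0.85\times2)\,t<14.8\,t.
\]
Since $14.8\times0.065<1$, the Chernoff bound shows that $\E\Rmid(0.065)$ is bounded in $m$. This is an instance of the criticality phenomenon of \cite{Chi}. An adaptive BH procedure applied to mid p-values makes no more than $\Rmid(0.065)$ rejections whenever its estimate of $\pi_0$ is at least $0.77$. In particular, this holds when it is given the true value $0.85$.

For randomized p-values, take $t=2^{-11}$. A false null satisfies
\[
\frac{\Pr\{P_i(U_i)\le t\}}t\ge2^{11}\Pr(Y\ge12)+\sum_{y=0}^{11}2^{y-1}\Pr(Y=y)>41.1+93.1=134.2 .
\]
Now $0.15\times134.2+0.85>20=1/\alpha$. So, with probability tending to $1$, the non-adaptive BH procedure rejects every hypothesis whose randomized p-value is at most $t$. Its power is asymptotically at least $134.2\,t>0.065$, while the power of the above procedures based on mid p-values tends to $0$. Thus the identity $\E\{P_i(U_i)\mid X_i\}=\varpi_i$ does not by itself make the two approaches similar in power.

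\section{Discussion}
\label{SecDisc}

The conflict that Chen and Sarkar \cite{CS} saw in the averaging of randomized p-values affects every procedure. For independent tests and $2c\alpha\le1-\delta$, its worst-case asymptotic extent is given by \eqref{frontier}. Mid p-values attain one point of this boundary for tests with a common null distribution. For heterogeneous tests the fixed weight $1/2$ can lose almost all discoveries, whereas weights chosen from the data attain the whole boundary.

The lower bound is a worst-case statement. Its model has sparse signals and many ties, so it does not contradict the simulations in \cite{CS}. It treats totals as fixed, measures power by the number of rejections, and does not cover procedures that break ties with information beyond the counts. The procedure of Theorem \ref{ThmUpper} serves to prove sharpness and is not meant for routine use: it may reject nothing with probability about $\delta$, and its error term decreases only as $(m^{-1}\log m)^{1/4}$. We have not determined the best error term, the boundary when $2c\alpha>1-\delta$, or the boundary when the criteria are averaged over Poisson totals.

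\end{document}
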